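\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\renewcommand{\L}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\bigO}{\mathcal O}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nN}[1]{\|#1\|_*}
\newcommand{\step}[1]{\par\noindent\textbf{#1}}

\title{When Adam Improves Muon: Sharp Rates for Adaptive Moment\\ Estimation with Orthogonalized Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NAMO and NAMO-D multiply Muon's orthogonalized momentum by Adam-type ratios of norms. After $T$ steps with batch size $b$ and noise level $\sigma$, their known rate is $\bigO(T^{-1/4}+\sqrt\sigma\,b^{-1/4}T^{-1/8})$. Under the same assumptions, we prove the optimal rate $\bigO(T^{-1/2}+\sqrt\sigma\,(bT)^{-1/4})$ for both algorithms. Our tuning makes the stabilizer $\epsilon$ as large as the noise, and we determine the price of a smaller one. With single samples and effective stabilizer $\epsilon\le\sigma$, the best worst-case rate of NAMO is $\min\{T^{-1/6},(\epsilon T)^{-1/4}\}$ up to a logarithm. The upper and lower bounds also agree in the smoothness, the initial gap, the noise and the dimension. The obstruction is the Frobenius norm in the stepsize, which allows NAMO to climb the loss even with exact gradients. A nuclear-norm variant, NAMO-N, removes it. With a small stabilizer, NAMO-N has rate $\tilde\bigO(T^{-1/4})$ without knowledge of any problem constant, and it is minimax optimal up to a logarithm when tuned. Its guarantee concerns the root-mean-square nuclear norm of the gradient, for which Muon with any constant learning rate and momentum has worst-case error $\Omega(T^{-1/5})$.
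\end{abstract}

\section{Introduction}
A stochastic optimizer must choose a direction and a step length from noisy gradients. It is tempting to design the two separately, taking each from a method that is known to handle it well. With momentum, however, the two choices interact, and the combination need not inherit the rate of either parent. This paper works out that interaction for the combination of Adam and Muon.

Adam \citep{adam} divides a moving average of the gradients by the square root of a moving average of their squares. A constant $\epsilon>0$, which we call the \emph{stabilizer}, is added to the denominator. Muon \citep{muon} acts on matrices and moves along the polar factor of its momentum. If $M=U\Sigma V^T$ is the singular value decomposition restricted to the positive singular values, this factor is
\[
\operatorname{Orth}(M):=UV^T,\qquad \operatorname{Orth}(0):=0.
\]

\citet{namo} joined the two ideas in NAMO and its column-wise version NAMO-D. Their main theorems bound the average expected gradient norm by
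\begin{equation}\label{eq:old}
\bigO\big(T^{-1/4}+\sqrt\sigma\,b^{-1/4}T^{-1/8}\big).
\end{equation}
For a fixed batch size this is $T^{-1/8}$, while the optimal order is $T^{-1/4}$ \citep{arjevani}. Even with the best batch size, \eqref{eq:old} certifies accuracy $\varepsilon$ only after order $\varepsilon^{-6}$ samples. In this work we close this gap. We also show that, for the small stabilizers used in \eqref{eq:old}, part of the gap belongs to the algorithm, and we repair the algorithm accordingly.

\subsection{Related work}
Muon attains the order $T^{-1/4}$ for the average gradient norm \citep{lihong,shen}. In the nuclear norm, its dependence on the dimension is optimal as well \citep{zhanglin,hubler}. Among adaptive variants, AdaGO \citep{adago} attains $T^{-1/4}$ by keeping its stepsize above Muon's value $T^{-3/4}$. The closed-loop method OptMuon-A \citep{yuan} attains $\tilde\bigO((1+\sigma^2)T^{-1/2}+(1+\sigma)\sqrt\sigma\,T^{-1/4})$ without retuning. For NAMO and NAMO-D we know of no bound better than \eqref{eq:old}, and of no algorithm-specific lower bound.

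Scaling a polar factor by the nuclear norm is an established idea \citep{carlson,lau}. \citet{gratton} combine it with an AdaGrad denominator, under an oracle condition stronger than bounded variance. Our analysis of NAMO-N needs bounded variance only, and allows every learning rate, stabilizer and batch size.

Several of our tools are borrowed. The split of the momentum error into noise and drift follows \citet{cutkosky}. Using the stabilizer to control Adam's steps is familiar from \citet{zaheer} and \citet{lrj}. A second-moment memory of length $T$ and logarithmic summation bounds are standard for Adam and AdaGrad \citep{ward,defossez,wang}. Lyapunov functions with a convex kinetic energy appear in \citet{maddison}, \citet{lion} and, for regularized Muon, \citet{mustafi}. We evaluate the kinetic energy at a lagged momentum, which is in the spirit of the multipliers of \citet{zames}.

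\subsection{Contributions and Organization}
We first prove that NAMO and NAMO-D, with no change to their updates, converge at the rate $\bigO(T^{-1/2}+\sqrt\sigma(bT)^{-1/4})$ (Theorems~\ref{thm:opt} and~\ref{thm:diag}). This improves both terms of \eqref{eq:old} and gives sample complexity $\varepsilon^{-4}$. We then find the worst-case rate of NAMO as a function of its stabilizer, up to a logarithm (Theorems~\ref{thm:small} and~\ref{thm:lower}). For small stabilizers the exponent is $1/6$, and no learning rate or momentum gives $1/4$. Finally, NAMO-N turns the polynomial price of a small stabilizer into a logarithmic one (Theorem~\ref{thm:nuc}). In root mean square it is polynomially faster than every constant tuning of Muon (Theorem~\ref{thm:muon}).

Section~\ref{sec:alg} gives the assumptions and the algorithms. Section~\ref{sec:analysis} states the results with proof sketches, and Section~\ref{sec:end} lists what remains open. Complete proofs are in Appendices~\ref{app:lem}--\ref{app:muon}.

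\section{Optimization Algorithms: NAMO, NAMO-D and NAMO-N}\label{sec:alg}
We minimize a differentiable loss $\L:\mathbb R^{m\times n}\to\mathbb R$ from a point $\Theta_0$ with $\L(\Theta_0)-\inf\L\le\Delta$. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\nN\cdot$ and $\nF\cdot$. Step $t$ receives an estimate $G_t$ of $g_t:=\nabla\L(\Theta_{t-1})$, and $\E_{t-1}$ is the expectation given the first $t-1$ steps. The assumptions are those of \citet{namo}, with the conditioning made explicit.

\begin{assum}\label{as:smooth}
$\nN{\nabla\L(\Theta)-\nabla\L(\Theta')}\le L\|\Theta-\Theta'\|_2$ for all $\Theta,\Theta'$.
\end{assum}
\begin{assum}\label{as:noise}
The noise $\xi_t:=G_t-g_t$ satisfies $\E_{t-1}\xi_t=0$ and $\E_{t-1}\nF{\xi_t}^2\le\sigma^2/b$.
\end{assum}

Fix $\eta,\epsilon>0$ and $0\le\mu_1\le\mu_2<1$, and write
\[
r:=\min\{m,n\},\qquad s:=\sigma/\sqrt b,\qquad\theta:=1-\mu_1.
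\]
Starting from $M_0=0$ and $v_0=0$, let
\[
M_t=\mu_1M_{t-1}+\theta G_t,\qquad v_t=\mu_2v_{t-1}+(1-\mu_2)\nF{G_t}^2,\qquad O_t=\operatorname{Orth}(M_t),
\]
and $h_t:=\sqrt{v_t}+\epsilon$. The bias-corrected quantities are
\[
\hat M_t:=\frac{M_t}{1-\mu_1^t},\qquad\hat v_t:=\frac{v_t}{1-\mu_2^t},\qquad\epsilon_t:=\frac{\epsilon}{\sqrt{1-\mu_2^t}},\qquad\hat h_t:=\sqrt{\hat v_t}+\epsilon_t.
\]
We call $\epsilon_T$ the \emph{effective stabilizer}. It lies in $[\epsilon,\sqrt2\epsilon]$ whenever $\mu_2\le1-1/T$. Muon sets $\Theta_t=\Theta_{t-1}-\eta O_t$, and the three adaptive methods are
\begin{align*}
\text{NAMO:}&\quad\Theta_t=\Theta_{t-1}-\eta\alpha_tO_t,\qquad\alpha_t:=\nF{\hat M_t}/\hat h_t,\\
\text{NAMO-D:}&\quad\Theta_t=\Theta_{t-1}-\eta O_tD_t,\\
\text{NAMO-N:}&\quad\Theta_t=\Theta_{t-1}-\eta\,\frac{\nN{M_t}}{\sqrt{v_t}+\epsilon}\,O_t.
\end{align*}
For NAMO-D, let $d_t^j$ be the ratio $\alpha_t$ computed from the $j$th columns of the gradients alone, and let $\bar d_t$ be the mean of $d_t^1,\dots,d_t^n$. The diagonal matrix $D_t$ holds these ratios clamped to $[c\bar d_t,\bar d_t/c]$, where $c\in(0,1]$.

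NAMO-N is the variant introduced here. It uses the nuclear norm in the numerator and omits bias correction. Since $\nN{M_t}=\langle M_t,O_t\rangle$, it costs the same as NAMO.

\section{Convergence Analysis}\label{sec:analysis}
We measure stationarity by
\[
\A_T:=\frac1T\sum_{t=1}^T\E\nF{g_t}\qquad\text{and}\qquad\R_T:=\E\Big(\frac1T\sum_{t=1}^T\nN{g_t}^2\Big)^{1/2}\ge\A_T.
\]
The bound \eqref{eq:old} concerns $\A_T$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only, while $\bigO$ may hide problem constants.

\subsection{Analysis of NAMO}
The target rate is
\[
\mathcal E:=\Big(\frac{L\Delta}T\Big)^{1/2}+\Big(\frac{r\sigma^2L\Delta}{bT}\Big)^{1/4}.
\]
The first theorem covers the deterministic and stochastic cases together.

\begin{thm}[NAMO at every batch size]\label{thm:opt}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold and $T\ge rs^2/(L\Delta)$. Choose
\[
\mu_1=\mu_2,\qquad\theta=\min\Big\{1,\sqrt{\frac{L\Delta}{rs^2T}}\Big\},\qquad\epsilon\ge s+\mathcal E,\qquad\eta=\frac{\theta\epsilon}{4L}.
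\]
Then NAMO satisfies $\A_T\lesssim\mathcal E$.
\end{thm}
\paragraph{Proof sketch.} The proof of \eqref{eq:old} bounds $\alpha_t$ by a constant in the error terms. We keep its proportionality to $\nF{\hat M_t}$. The drift is then absorbed by the descent term, and the noise enters through its variance instead of its standard deviation. See Appendix~\ref{app:opt}.\qed

This stabilizer is much larger than the $\epsilon=\bigO(T^{-1/2})$ of \citet{namo}. The next two theorems describe what happens as it shrinks.

\begin{thm}[NAMO with a small stabilizer]\label{thm:small}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold with $s>0$, fix $k>0$, and let $T$ be large enough in terms of $k,L,\Delta,s,r$. For $\epsilon\in[T^{-k},s]$, put $\ell:=\ln(es/\epsilon)$ and choose
\[
\mu_2=1-\frac1T,\qquad\theta=\min\Big\{\Big(\frac{L\Delta\ell}{r^2s^2T}\Big)^{1/3},\Big(\frac{4L\Delta}{rs\epsilon T}\Big)^{1/2}\Big\},\qquad\eta=\frac{\Delta}{r\theta sT}.
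\]
Then NAMO satisfies
\[
\A_T\lesssim\min\Big\{\Big(\frac{rs^4L\Delta\,\ell}T\Big)^{1/6},\Big(\frac{rs^2L\Delta}{T}\cdot\frac s\epsilon\Big)^{1/4}\Big\}.
\]
\end{thm}
\paragraph{Proof sketch.} The drift is absorbed at steps with $\hat h_t\ge4L\eta/\theta$, and the other steps contribute a logarithmic sum. The noise is divided by a denominator that may be tiny and is correlated with it. We control this ratio on each level set of the denominator (Lemma~\ref{lem:noise}). See Appendix~\ref{app:small}.\qed

\begin{thm}[Lower bound for every tuning of NAMO]\label{thm:lower}
Let $r\ge4$ and $b=1$. Fix any $L,\Delta,\sigma,\eta,\epsilon>0$, $0\le\mu_1\le\mu_2<1$ and $T\ge1$. Let $\A_T^*$ be the supremum of NAMO's error $\A_T$ over problems with initial gap at most $\Delta$ that satisfy Assumptions~\ref{as:smooth}--\ref{as:noise}. Then
\begin{align}
\A_T^*&\gtrsim\min\Big\{s,\ \sqrt{L\Delta},\ \Big(\frac{rs^4L\Delta}T\Big)^{1/6},\ \Big(\frac{rs^2L\Delta}T\Big(1+\frac s{\epsilon_T}\Big)\Big)^{1/4}\Big\},\label{eq:lb}\\
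\A_T^*&\gtrsim\min\Big\{\sqrt{L\Delta},\ \Big(\frac{s\Delta}{\eta T}\Big)^{1/2}\Big\}.\label{eq:lb2}
\end{align}
Both bounds remain true if the law of $G_t$ may depend on the past only through $\Theta_{t-1}$.
\end{thm}
\paragraph{Proof sketch.} Skewed noise can confine the iterates to a level set of the loss, which forces a long momentum memory. A long memory lets us steer a positive diagonal momentum around a closed loop. The direction $O_t$ stays fixed, but the step length follows $\nF{\hat M_t}$, and the loop is chosen so that uphill steps outweigh downhill ones. After this noise-free climb, noise inflates the denominator and makes the descent slow. See Appendix~\ref{app:lower}.\qed

For large $T$, \eqref{eq:lb} matches Theorem~\ref{thm:opt} up to an absolute constant, and Theorem~\ref{thm:small} up to a further factor $\ell^{1/6}$. If $\epsilon_T=\bigO(T^{-1/3})$, no tuning of NAMO beats $T^{-1/6}$. By \eqref{eq:lb2}, the exponent $1/8$ in \eqref{eq:old} cannot be improved at the learning rate $\eta=\bigO(T^{-3/4})$ used there.

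\subsection{Analysis of NAMO-D}
The optimal order carries over to column-wise scaling. We have not optimized the dependence on $n$ and $c$.

\begin{thm}[NAMO-D at every batch size]\label{thm:diag}
In the setting of Theorem~\ref{thm:opt}, NAMO-D with $\eta=c^3\theta\epsilon/(4L)$ satisfies $\A_T\lesssim nc^{-4}\mathcal E$.
\end{thm}
\paragraph{Proof sketch.} Clamping makes all entries of $D_t$ comparable to $\bar d_t$, which takes the place of $\alpha_t$. Appendix~\ref{app:opt} treats both algorithms at once.\qed

\subsection{Analysis of NAMO-N}
The matrix $\nN M\operatorname{Orth}(M)$ is a subgradient of $\frac12\nN M^2$. This structure prevents the climb used in Theorem~\ref{thm:lower}, and it yields a bound with no restriction on $\eta$ or $\epsilon$.

\begin{thm}[NAMO-N with any learning rate and stabilizer]\label{thm:nuc}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, $\mu_2=1-1/T$ and $8/T\le\theta\le1$. For all $\eta,\epsilon>0$, NAMO-N satisfies
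\[
\R_T\lesssim Q+\sqrt{Q\Big(s+\epsilon+\frac{L\eta}\theta\Big)},
\]
where
\[
Q:=\frac\Delta{\eta T}+r\Big[\theta s+L\eta\ln\Big(e+\frac{s+L\eta}\epsilon\Big)+\frac{s^2}{T(\epsilon+L\eta)}\Big].
\]
In particular:
\begin{enumerate}
\item[(i)] If $T\ge64$, $\eta=T^{-1/2}$, $\theta=\min\{1,\sqrt{b/T}\}$ and $T^{-k}\le\epsilon\le T^{-1/2}$ for a fixed $k$, then
\[
\R_T=\bigO\big(T^{-1/2}\ln T+(bT)^{-1/4}\sqrt{\ln T}\big).
\]
\item[(ii)] If $\theta=\sqrt{L\Delta/(rs^2T)}\in[8/T,1]$, $s/(\theta T)\le\epsilon\le s$, $\ell=\ln(es/\epsilon)$ and $\eta=\sqrt{\Delta/(rLT\ell)}$, then
\[
\R_T\lesssim\Big(\frac{rL\Delta\,\ell}T\Big)^{1/2}+\Big(\frac{r\sigma^2L\Delta\,\ell}{bT}\Big)^{1/4}.
\]
\end{enumerate}
\end{thm}
\paragraph{Proof sketch.} The natural Lyapunov function adds the kinetic energy $\eta\nN{M_t}^2/(2\theta h_t)$ to the loss. Because the nuclear norm is not smooth, noise can raise this energy at first order. We therefore remove from $M_t$ the contribution of a recent window, whose length grows with the denominator, and evaluate the energy on the remainder. This bounds the momentum. A second choice of window converts that bound into one on the gradient. See Appendix~\ref{app:nuc}.\qed

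Part (i) uses none of $L,\Delta,\sigma,r$. Part (ii) allows $\epsilon$ of order $T^{-1/2}$ and replaces the factor $s/\epsilon$ of Theorem~\ref{thm:small} by its logarithm. Its leading term is minimax optimal up to $\ell^{1/4}$. Indeed, by \citet[Theorem~3.1, $p=2$]{zhanglin}, any method that sees only stochastic gradients needs $\Omega(r\sigma^2L\Delta\varepsilon^{-4})$ samples to reach expected nuclear gradient norm $\varepsilon$, provided that $\varepsilon/\min\{\sigma,\sqrt{L\Delta}\}$ is small and $\max\{m,n\}$ is large enough. Their oracles satisfy $\E\nN{\xi_t}^2\le\sigma^2$, and hence Assumption~\ref{as:noise}.

Muon with constant parameters has no comparable guarantee for $\R_T$.

\begin{thm}[Separation from Muon]\label{thm:muon}
Let $r\ge4$, $L=\Delta=\sigma=b=1$, and let $T$ exceed an absolute constant. For every $\eta>0$ and $\mu_1\in[0,1)$, some problem satisfying Assumptions~\ref{as:smooth}--\ref{as:noise} gives $\R_T\gtrsim T^{-1/5}$ for Muon.
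\end{thm}
\paragraph{Proof sketch.} A short step leaves the initial region too slowly. With a long step, noise either traps the method or produces wide oscillations, depending on the momentum. See Appendix~\ref{app:muon}.\qed

\section{Conclusions and Future Work}\label{sec:end}
NAMO and NAMO-D reach the optimal stochastic order at every batch size. For NAMO this requires a large effective stabilizer, and the exponent falls to $1/6$ with a small one. NAMO-N keeps the exponent $1/4$, in a metric for which constant-parameter Muon does not.

Several questions remain. We do not know whether the logarithms in Theorems~\ref{thm:small} and~\ref{thm:nuc} are needed, or the exact rate of NAMO-D with a small stabilizer. Unlike the guarantee of \citet{yuan}, Theorem~\ref{thm:nuc}(i) does not improve to $T^{-1/2}$ when $\sigma=0$ and $b$ is fixed. All our results assume exact orthogonalization, and NAMO-N has not been tested experimentally.

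\appendix
\section{Useful Lemmata}\label{app:lem}
Write $u_t:=\|\Theta_t-\Theta_{t-1}\|_2$ and $a_t:=\theta/(1-\mu_1^t)$. Then
\[
\hat M_t=(1-a_t)\hat M_{t-1}+a_tG_t=\sum_{\tau\le t}w_{t,\tau}G_\tau,\qquad w_{t,\tau}:=a_t\mu_1^{t-\tau},
\]
where $a_1=1$ and the weights sum to one. Unmarked sums run over $1\le t\le T$. Assumption~\ref{as:smooth} gives the standard inequalities
\begin{equation}\label{eq:smooth}
\L(\Theta+U)\le\L(\Theta)+\langle\nabla\L(\Theta),U\rangle+\tfrac L2\|U\|_2^2,\qquad\nN{\nabla\L(\Theta)}^2\le2L(\L(\Theta)-\inf\L).
\end{equation}
The first lemma is used for NAMO and NAMO-D. Its part (b) also shows that all three methods take bounded steps, so the expectations below are finite.

\begin{lem}\label{lem:basic}
For $1\le j\le t\le T$ the following hold.
\begin{enumerate}
\item[(a)] $a_t$ is nonincreasing, $\max\{\theta,1/t\}\le a_t\le\theta+1/t$, and $ta_t\le Ta_T$. Also $1-\mu_2^j\ge(j/t)(1-\mu_2^t)$, so $\epsilon_t\le\epsilon_j\le\epsilon_t\sqrt{t/j}$.
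\item[(b)] $\nF{\hat M_t}^2\le Ta_T\hat v_t$. For $t\ge2$, $a_t\ge(1-a_t)a_{t-1}$ and $\hat h_t\ge(1-a_t)\hat h_{t-1}$.
\item[(c)] $\hat M_t=g_t+Z_t+R_t$, where $Z_t:=\sum_{\tau\le t}w_{t,\tau}\xi_\tau$,
\[
\E\nF{Z_t}^2\le a_ts^2,\qquad\nN{R_t}\le L\sum_{i<t}\mu_1^{t-i}u_i.
\]
\item[(d)] For $0\le k\le T$,
\[
\L(\Theta_k)-\inf\L+\sum_{t\le k}\langle\hat M_t,\Theta_{t-1}-\Theta_t\rangle\le\Delta+\sum_{t\le k}\Big(u_t\nN{Z_t}+\frac L\theta u_t^2\Big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) Use $1/a_t=\sum_{i=0}^{t-1}\mu_1^i$, $a_t-\theta=\mu_1^ta_t$, and the fact that $(1-\mu^t)/t$ is nonincreasing in $t$.

(b) Let $a_t':=(1-\mu_2)/(1-\mu_2^t)\in[1/t,a_t]$. Jensen's inequality and $\mu_1\le\mu_2$ give $\nF{\hat M_t}^2\le(a_t/a_t')\hat v_t\le ta_t\hat v_t$. The second claim restates $1/a_{t-1}\ge1/a_t-1$. For the third, $h_t\ge\sqrt{\mu_2}\,h_{t-1}$ is equivalent to $\hat h_t\ge\sqrt{1-a_t'}\,\hat h_{t-1}$.

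(c) The $\xi_\tau$ are martingale differences and $\sum_\tau w_{t,\tau}^2\le a_t$. For $R_t=\sum_\tau w_{t,\tau}(g_\tau-g_t)$, use
\begin{equation}\label{eq:lag}
\nN{g_\tau-g_t}\le L\sum_{i=\tau}^{t-1}u_i,\qquad\sum_{\tau\le i}w_{t,\tau}\le\mu_1^{t-i}.
\end{equation}

(d) Sum \eqref{eq:smooth} and insert (c). Since $2u_tu_i\le u_t^2+u_i^2$, we have $\sum_{t\le k}u_t\nN{R_t}\le(L\mu_1/\theta)\sum_{t\le k}u_t^2$. Finally, $\mu_1/\theta+1/2\le1/\theta$.
\end{proof}

The next two lemmas serve Theorems~\ref{thm:small} and~\ref{thm:nuc}, where $\mu_2=1-1/T$. Define the nondecreasing process
\[
H_t:=\Big(\epsilon^2+\frac1T\sum_{\tau\le t}\nF{G_\tau}^2\Big)^{1/2}.
\]
Since $\mu_2^{T-1}\ge1/e$, we have $H_t/2\le h_t\le2H_t$.

\begin{lem}\label{lem:log}
Summed over $\{t:h_t<\rho\}$, each of $\nF{M_t}^2/h_t^2$ and $\nF{\hat M_t}^2/\hat h_t^2$ is at most $8T\ln(2\rho/\epsilon)\mathbf 1\{\rho>\epsilon\}$.
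\end{lem}
\begin{proof}
The index set is empty if $\rho\le\epsilon$. We have $\theta\le a_T$ and $(1-\mu_2^t)a_t\le ta_t/T\le a_T$. By Jensen's inequality, each summand is therefore at most $4\sum_{\tau\le t}a_T\mu_1^{t-\tau}\nF{G_\tau}^2/H_\tau^2$. Only indices with $H_\tau<2\rho$ occur, and $\sum_{t=\tau}^Ta_T\mu_1^{t-\tau}\le1$. It remains to telescope $\nF{G_\tau}^2/H_\tau^2\le T\ln(H_\tau^2/H_{\tau-1}^2)$.
\end{proof}

\begin{lem}\label{lem:noise}
Let $\lambda:(0,\infty)\to[\theta,1]$ be nonincreasing. Put $\lambda_t:=\lambda(H_t)$, $Y_0:=0$ and $Y_t:=(1-\lambda_{t-1})Y_{t-1}+\xi_t$. For all $z,\delta\ge\epsilon$,
\begin{align}
\E\sum_{t:H_t\le z}\lambda_t\nF{Y_t}^2&\le2T\min\{z,s\}^2+\frac{2s^2}{\lambda(z)},\label{eq:level}\\
\E\sum\frac{\lambda_t\nF{Y_t}^2}{\max\{H_t,\delta\}}&\le4Ts+\frac{2s^2}{\theta\delta}.\label{eq:cake}
\end{align}
\end{lem}
\begin{proof}
Let $I_t:=\mathbf 1\{H_t\le z\}$, which is nonincreasing in $t$. Put $\pi_t:=\E_{t-1}I_t$ and $X_t:=\E_{t-1}[I_t\xi_t]/\pi_t$, with $X_t:=0$ if $\pi_t=0$. Split $I_t\xi_t$ into
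\[
\xi_t':=I_t(\xi_t-X_t)\qquad\text{and}\qquad\xi_t'':=I_tX_t.
\]
Then $\E_{t-1}\xi_t'=0$. The matrix $X_t$ minimizes $X\mapsto\E_{t-1}[I_t\nF{\xi_t-X}^2]$. Comparing with $X=0$ and $X=-g_t$, and using $\sum I_t\nF{G_t}^2\le Tz^2$, we get $\sum\E\nF{\xi_t'}^2\le T\min\{z,s\}^2$.

Next, $\pi_tX_t=\E_{t-1}[(I_t-\pi_t)\xi_t]$ has squared norm at most $\pi_t(1-\pi_t)s^2$. Hence $\E_{t-1}\nF{\xi_t''}^2\le(I_{t-1}-\pi_t)s^2$, which telescopes to $\sum\E\nF{\xi_t''}^2\le s^2$.

Let $Y'$ and $Y''$ solve the recursion of $Y$ with inputs $\xi'$ and $\xi''$. Then $Y_t=Y_t'+Y_t''$ when $I_t=1$. Orthogonality and convexity give, respectively,
\begin{align*}
\E\nF{Y_t'}^2&\le\E\big[(1-\lambda_{t-1})\nF{Y_{t-1}'}^2\big]+\E\nF{\xi_t'}^2,\\
\nF{Y_t''}^2&\le(1-\lambda_{t-1})\nF{Y_{t-1}''}^2+\nF{\xi_t''}^2/\lambda_{t-1}.
\end{align*}
If $\xi_t''\ne0$, then $\lambda_{t-1}\ge\lambda(z)$. Summing both lines proves \eqref{eq:level}. Integrating \eqref{eq:level} against $z^{-2}dz$ over $[\delta,\infty)$ proves \eqref{eq:cake}.
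\end{proof}

\section{Proof of Theorems~\ref{thm:opt} and~\ref{thm:diag}}\label{app:opt}
\begin{proof}
\step{Step 1: A common form of the update.}
For NAMO set $c=\nu=1$, $\bar d_t=\alpha_t$ and $D_t=\alpha_tI$. For NAMO-D set $\nu=n$, and note that the column-wise second moments sum to $\hat v_t$. With $m_t:=\nF{\hat M_t}$, both methods satisfy
\[
\frac{m_t}{\nu\hat h_t}\le\bar d_t\le\frac{m_t}{\epsilon_t},\qquad u_t\le\frac{\eta\bar d_t}c,\qquad\langle\hat M_t,O_tD_t\rangle=\operatorname{Tr}\big((\hat M_t^T\hat M_t)^{1/2}D_t\big)\ge c\bar d_tm_t.
\]
The tuning gives $\theta T\ge1$, $L\Delta/(\theta T)\le\mathcal E^2$ and $r\theta s^2\le\mathcal E^2$. Also $\epsilon_t/\epsilon=\sqrt{a_t/\theta}\le1+(\theta t)^{-1/2}$, whose average over $t$ is at most $3$.

\step{Step 2: Descent.}
The choice of $\eta$ and Young's inequality give
\[
\frac L\theta u_t^2\le\frac{\eta c}4\bar d_tm_t,\qquad u_t\nN{Z_t}\le\frac{\eta c}4\bar d_tm_t+\frac{\eta r\nF{Z_t}^2}{c^3\epsilon_t}.
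\]
Since $a_t/\epsilon_t=(\theta/\epsilon)\sqrt{a_t/\theta}$, Lemma~\ref{lem:basic}(c,d) yields
\[
\frac1T\E\sum\frac{m_t^2}{\hat h_t}\le\frac{2\nu}{c^4\epsilon}\Big(\frac{4L\Delta}{\theta T}+3r\theta s^2\Big)\le\frac{14\nu\mathcal E^2}{c^4\epsilon}.
\]

\step{Step 3: Deriving the rate.}
Let $\bar m:=\frac1T\sum\E m_t$. As $Lu_t/\theta\le m_t/4$, Lemma~\ref{lem:basic}(c) gives $\A_T\le\frac54\bar m+3\mathcal E$. By Minkowski's inequality and \eqref{eq:lag},
\[
\sqrt{\hat v_t}\le\Big(\sum_{\tau\le t}w_{t,\tau}\nF{\xi_\tau}^2\Big)^{1/2}+\nF{g_t}+L\sum_{i<t}\mu_1^{(t-i)/2}u_i.
\]
Since $\sum_{i\ge1}\mu_1^{i/2}\le2/\theta$, it follows that
\[
\frac1T\sum\E\hat h_t\le3\epsilon+s+\A_T+\bar m/2\le6\epsilon+2\bar m.
\]
Cauchy--Schwarz and Step 2 now give $\bar m^2\lesssim\nu c^{-4}\mathcal E^2(1+\bar m/\epsilon)$. As $\epsilon\ge\mathcal E$, we conclude that $\bar m\lesssim\nu c^{-4}\mathcal E$.
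\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
\begin{proof}
Put $\rho:=4L\eta/\theta$, $\delta:=\max\{\epsilon,\rho\}$ and $\bar h_t:=\max\{\hat h_t,\rho\}$. Depending on which term defines $\theta$, either $\rho=4r\theta s/\ell$ or $\rho=\epsilon$. As $T\to\infty$ we have $\theta T\to\infty$ and $\theta\ln T\to0$, uniformly in $\epsilon\in[T^{-k},s]$. We may thus assume $1/T\le\theta\le1$ and $\rho\le s$.

\step{Step 1: Descent.}
Since $u_t=\eta\alpha_t$,
\begin{gather*}
u_t\nN{\hat M_t}\ge\eta\alpha_t^2\hat h_t\ge\eta\alpha_t^2\bar h_t-\eta\rho\alpha_t^2\mathbf 1\{h_t<\rho\},\\
\frac L\theta u_t^2\le\frac\eta4\alpha_t^2\bar h_t,\qquad u_t\nN{Z_t}\le\frac\eta4\alpha_t^2\bar h_t+\frac{\eta r\nF{Z_t}^2}{\bar h_t}.
\end{gather*}
By Lemma~\ref{lem:basic}(d), both $\max_{0\le t\le T}\L(\Theta_t)-\inf\L$ and $\frac\eta2\sum\alpha_t^2\bar h_t$ are at most
\[
W:=\Delta+\eta r\sum\frac{\nF{Z_t}^2}{\bar h_t}+\eta\rho\sum_{t:h_t<\rho}\alpha_t^2.
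\]

\step{Step 2: Bounding $\E W$.}
Apply Lemma~\ref{lem:noise} with $\lambda\equiv\theta$, so that $Z_t=a_tY_t$. We have $a_t^2\le2\theta^2+2/t^2$, $\E\nF{Y_t}^2\le ts^2$ and $\bar h_t\ge\frac12\max\{H_t,\delta\}$. Hence \eqref{eq:cake} and Lemma~\ref{lem:log} give
\[
\frac{\E W}{\eta T}\lesssim\frac\Delta{\eta T}+r\theta s+\frac{rs^2\ln(eT)}{T\rho}+\rho\,\ell\,\mathbf 1\{\rho>\epsilon\}.
\]
The first term equals $r\theta s$. The third equals $r^2s^3\theta^2\ln(eT)/(4L\Delta)=o(\theta)$. The last is $0$ or $4r\theta s$. For large $T$, therefore, $\E W\lesssim\eta Tr\theta s=\Delta$.

\step{Step 3: Deriving the rate.}
Lemma~\ref{lem:basic}(c) gives
\[
\sum\nF{g_t}\le\frac54\sum\alpha_t\bar h_t+\sum\nF{Z_t},\qquad\frac1T\sum\E\nF{Z_t}\le3s\sqrt\theta.
\]
Since $1-\mu_2^t\ge t/(2T)$, we have $\sum\bar h_t\lesssim T(\rho+H_T)$. By \eqref{eq:smooth}, $\max_t\nF{g_t}\le\sqrt{2LW}$. Minkowski's inequality and Cauchy--Schwarz then give $\E H_T\le\epsilon+s+(2L\,\E W)^{1/4}\A_T^{1/2}$. Applying Cauchy--Schwarz to $\E\sum\alpha_t\bar h_t$, we obtain
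\[
\A_T^2\lesssim r\theta s\big(s+(L\Delta)^{1/4}\A_T^{1/2}\big).
\]
Thus $\A_T\lesssim s\sqrt{r\theta}+(r\theta s)^{2/3}(L\Delta)^{1/6}$. The first term dominates for large $T$, and it is the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $\Theta_0=0$ and $N:=1/a_T\in[1,T]$. All gradients below are diagonal, so $\operatorname{Orth}$ takes entrywise signs.

\step{Step 1: A trap for short memory.}
We show that
\begin{equation}\label{eq:trap}
\A_T^*\gtrsim\min\{s\sqrt{r/N},\sqrt{L\Delta}\}.
\end{equation}
Let $k:=\lfloor(r-1)/3\rfloor\ge r/6$ and $y:=\min\{s/(12\sqrt{kN}),\sqrt{L\Delta}/(4k)\}$. Split the diagonal positions $2,\dots,3k+1$ into three groups of size $k$. For $i=1,2,3$, let $X_i$ have first entry $ky$, entries $5y$ on group $i$, entries $-y$ on the other two groups, and zeros elsewhere. Their mean $g$ satisfies
\[
\langle g,\operatorname{Orth}(X_i)\rangle=ky+ky-2ky=0,\qquad\nF g\ge ky,\qquad\nN g=4ky.
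\]
The loss $\L(\Theta):=\langle g,\Theta\rangle+L\langle g,\Theta\rangle^2/(2\nN g^2)$ satisfies Assumption~\ref{as:smooth} and has initial gap $\nN g^2/(2L)\le\Delta$. Its gradient is $g$ wherever $\langle g,\Theta\rangle=0$.

Set $i_0=1$. At step $t$, keep $i_t=i_{t-1}$ with probability $1-a_t$, and otherwise draw $i_t$ uniformly. Return
\[
G_t:=X_{i_{t-1}}+(X_{i_t}-X_{i_{t-1}})/a_t.
\]
The conditional mean is $g$, and the conditional variance is at most $72ky^2/a_t\le s^2/2$. By induction, $\hat M_t=X_{i_t}$ and $\langle g,\Theta_t\rangle=0$. Hence $g_t=g$ for all $t$, whatever the step lengths are. This proves \eqref{eq:trap}.

We can make this oracle depend on the position alone. Given the history and $i_t$, add to the first entry of $G_t$ a centered variable with two values $\nu^-<0<\nu^+$, both of modulus below $\min\{ky,s\}/2$. The matrices $O_t$ are unchanged and the variance stays below $s^2$. As a function of the added value, the step length is $\eta\sqrt{p}/(\sqrt{q}+\epsilon_t)$, where $p$ and $q$ are strictly positive polynomials of degree two. This analytic function is not constant, since otherwise squaring would show that $\sqrt p$ is a polynomial. We may therefore choose the values one after another, along the finite tree of histories, so that distinct histories reach distinct points. The position then determines the history. At all other points the oracle is exact.

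\step{Step 2: A slow final descent.}
Let $f_1,f_2$ be $(L/2)$-Lipschitz functions on $\mathbb R$ that are constant and positive on $(-\infty,0]$. Put
\[
F_i(x):=\int_0^xf_i,\qquad\L(\Theta):=-F_1(-\Theta_{11})-F_2(-\Theta_{22}).
\]
Assumption~\ref{as:smooth} holds, and the initial gap is at most $\Delta$ if $\sup F_i\le\Delta/2$. We identify a pair of numbers with the matrix that has them as its first two diagonal entries. While these two entries of the momentum stay positive,
\[
g_{t+1}=(f_1(x_t),f_2(x_t)),\qquad x_t:=u_1+\dots+u_t.
\]

Let $\Gamma\ge s/\sqrt N$ and $0<\nu\le1/8$. Suppose that the first $t_2\le3T/4$ steps are of this kind and free of noise, and that either $t_2=0$ or $\hat M_{t_2}=(y,y)$ with $0<y\le\Gamma$. A \emph{plateau} sets $f_1=f_2=\Gamma$ on $[x_{t_2},x_{t_2}+D]$, where
\[
D:=\frac{24\sqrt\nu\,\eta T\Gamma}{s+\Gamma+\epsilon_T}.
\]
After it, $f_i$ falls to zero with slope $-L/2$ and stays there. In total this raises $F_i$ by $\Gamma D+\Gamma^2/L$. Wherever $-\Theta_{11}\ge x_{t_2}$, the oracle adds $\pm s$, with a fair sign, to the $(3,3)$ entry.

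Consider first an infinitely long plateau. At $t=t_2+j\le T$, Lemma~\ref{lem:basic}(a,c) gives
\[
\hat h_t\ge\tfrac12\sqrt{j/t}\,(s+\Gamma+\epsilon_T),\qquad\E\nF{\hat M_t}\le\sqrt2\,\Gamma+s\sqrt{a_t}\le3\Gamma\sqrt{T/t}.
\]
The expected distance covered in $\lfloor\nu T\rfloor$ steps is thus at most $D/2$. By Markov's inequality, with probability at least $1/2$ the iterates with indices $t_2,\dots,t_2+\lfloor\nu T\rfloor<T$ all lie on the finite plateau. Hence $\A_T\ge\nu\Gamma/2$.

Taking $t_2=0$ and $\nu=(100\Lambda)^{-2}$ shows that, for any $\Lambda\ge1$,
\begin{equation}\label{eq:slow}
\Gamma\le\tfrac12\sqrt{L\Delta}\quad\text{and}\quad\frac{\eta T\Gamma^2}{s+\Gamma+\epsilon_T}\le\Lambda\Delta\quad\Longrightarrow\quad\A_T^*\gtrsim\Gamma/\Lambda^2.
\end{equation}
For $\Gamma<s/\sqrt N$, this implication follows from \eqref{eq:trap} instead. The case $\Lambda=1$ proves \eqref{eq:lb2}.

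\step{Step 3: Parameters for long memory.}
We will fix a large absolute constant $\Omega$, and then a small $\kappa\le1/2$. In Steps 3--6, $C$ denotes constants that depend on neither. If $N<8\Omega^2$, then \eqref{eq:trap} implies \eqref{eq:lb}. Assume $N\ge8\Omega^2$ and define
\[
K:=\kappa\sqrt{\frac{L\Delta N}T},\qquad\Gamma:=\min\Big\{K\sqrt{1+\frac s{K+\epsilon_T}},\ \kappa\sqrt{L\Delta}\Big\},\qquad B:=\frac{\eta TK^2}{K+\epsilon_T}.
\]
Then $K\le\Gamma\le K\sqrt{T/N}$ and $\eta T\Gamma^2/(s+\Gamma+\epsilon_T)\le B$. We claim that $\A_T^*\gtrsim\Gamma$. By \eqref{eq:trap}, we may assume $\Gamma\ge s/\sqrt N$. We may also assume
\begin{equation}\label{eq:big}
L\eta N\ge24\Omega^4(K+\epsilon_T),
\end{equation}
because otherwise $B\le24\Omega^4\Delta$ and \eqref{eq:slow} applies. Let $t_0$ be the first time at which
\begin{equation}\label{eq:t0}
a_t\le\Omega^{-2}\qquad\text{and}\qquad L\eta\ge\Omega^4a_t(K+\epsilon_t).
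\end{equation}
Both conditions persist once they hold. They hold at $\lfloor T/4\rfloor\ge T/8$, where $a_t\le8/N$ and $\epsilon_t\le3\epsilon_T$. Thus $2\le t_0\le T/4$.

\step{Step 4: Steering the momentum around a loop.}
Fix a smooth $1$-periodic curve $\omega:\mathbb R\to[1,2]^2$ that equals $(1,1)$ on $[-\frac14,\frac14]$ and traces, once per period, the polygon
\[
(1,1)\to(2,2)\to(1,2)\to(1,1)\to(2,2)\to(2,1)\to(1,1).
\]
Write $|\cdot|$ for the Euclidean norm. For $i=1,2$,
\[
\int_0^1|\omega|\,\omega_i'=3\sqrt2-\int_1^2\big(\sqrt{w^2+4}+\sqrt{w^2+1}\big)\,dw=:-J.
\]
Jensen's inequality gives $J\ge\frac52+\frac{\sqrt{13}}2-3\sqrt2>0$.

Let $\varphi_t:=\Omega\sum_{t_0<j\le t}a_j$ and prescribe exact gradients
\[
g_t:=K\omega(\varphi_{t-1})+K\,\frac{\omega(\varphi_t)-\omega(\varphi_{t-1})}{a_t}.
\]
They produce $\hat M_t=K\omega(\varphi_t)$, and they determine $\hat h_t$, $u_t$ and $x_t$. We have $g_t=(K,K)$ for $t\le t_0+1$. For $t>t_0$, the difference quotient is $\Omega$ times the mean of $\omega'$ over $[\varphi_{t-1},\varphi_t]$. By \eqref{eq:t0},
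\begin{equation}\label{eq:loop}
|g_t-K\Omega\omega'(\varphi_t)|\le CK,\qquad|g_{t+1}-g_t|\le CK\Omega^2a_t\le CK,\qquad\hat h_t\le C\Omega(K+\epsilon_t).
\end{equation}
It follows that $u_t\ge\Omega^3a_tK/(CL)$. For large $\Omega$, therefore, $|g_{t+1}-g_t|\le Lu_t/2$.

After $t_0$, the increments of $\varphi_t$ lie in $[\Omega/T,1/\Omega]$. Hence there is $t_1\in[T/2,5T/8]$ such that $\varphi_{t_1}$ and $\varphi_{t_1+1}$ are within $1/4$ of an integer. Then $\hat M_{t_1}=g_{t_1+1}=(K,K)$.

Define $(f_1,f_2)(x_t):=g_{t+1}$ for $0\le t\le t_1$, and interpolate linearly. On $[0,u_1]$, where the interpolant is constant, subtract $\frac L2\min\{x,u_1-x\}$ from each $f_i$. The resulting functions are $(L/2)$-Lipschitz, and NAMO follows the prescribed trajectory.

\step{Step 5: The loss increases along the loop.}
Let $\Psi_i$ be an antiderivative of $|\omega|\omega_i'+J$. It is periodic, so we may take its values in $[-C,0]$. Put $w_t:=\eta K^2/(a_t\hat h_t)$, so that $Ku_t=a_tw_t|\omega(\varphi_t)|$. For $t_0<t\le t_1$, \eqref{eq:loop} and Taylor's formula with $\Omega^2a_t^2\le a_t$ give
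\begin{align*}
F_i(x_t)-F_i(x_{t-1})&\le Ku_t\big(\Omega\omega_i'(\varphi_t)+C\big)\\
&\le w_t\big[\Psi_i(\varphi_t)-\Psi_i(\varphi_{t-1})-(J\Omega-C)a_t\big].
\end{align*}
Lemma~\ref{lem:basic}(b) gives $w_{t-1}\ge(1-a_t)^2w_t$, so $w_t-w_{t-1}\le2a_tw_t$. Write $S_t:=\sum_{t_0<j\le t}a_jw_j$. Summation by parts bounds the total of the $\Psi_i$ terms up to time $t$ by $C(w_{t_0}+S_t)$. On $[x_{t-1},x_t]$, the function $F_i$ varies by at most $C\Omega Ku_t\le Cw_t\le C(w_{t_0}+S_t)$. For large $\Omega$ we obtain
\begin{equation}\label{eq:climb}
F_i(x)\le F_i(x_{t_0})+Cw_{t_0}-\tfrac12J\Omega S_t\qquad(x_{t-1}\le x\le x_t).
\end{equation}

We next bound the initial cost. For $t\le t_0$ we have $u_t=\sqrt2\eta K/(\sqrt2K+\epsilon_t)$, so $u_j\le u_t\le u_j\sqrt{t/j}$ for $j\le t\le t_0$. Consequently
\[
F_i(x_{t_0})+Cw_{t_0}\le Ct_0Ku_{t_0}-Lu_1^2/8.
\]
One of the conditions in \eqref{eq:t0} fails at $t=t_0-1$.
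\begin{itemize}
\item If the second fails, then $t_0Ku_{t_0}\le4tKu_t\le C\Omega^4ta_tK^2/L\le C\Omega^4\kappa^2\Delta$.
\item If the first fails, then $1-\mu_1^t=\theta/a_t\le\Omega^2/N\le\frac18$, so $\frac78t\le1/a_t\le\Omega^2$. The cost is then at most $C\Omega^3Ku_1-Lu_1^2/8\le C\Omega^6K^2/L$.
\end{itemize}
On $[0,u_1]$ we have $F_i(x)\le Kx-Lx^2/8\le2K^2/L$, and $F_i$ increases on $[u_1,x_{t_0}]$. Recall that $K^2/L\le\kappa^2\Delta$. Finally, by \eqref{eq:loop}, the indices in $(T/4,T/2]$ contribute at least $B/(C\Omega)$ to $S_{t_1}$. With \eqref{eq:climb}, this gives
\[
\sup_{x\le x_{t_1}}F_i(x)\le C\Omega^6\kappa^2\Delta,\qquad F_i(x_{t_1})\le C\Omega^6\kappa^2\Delta-c_0B,
\]
where $c_0\in(0,1)$ does not depend on $\Omega$ or $\kappa$.

\step{Step 6: Attaching the plateau.}
Continue with $f_i(x):=\min\{\Gamma,K+\frac L2(x-x_{t_1})\}$ and exact gradients. Let $t_2$ be the first $t\ge t_1$ with $f_i(x_t)=\Gamma$. Until then, $\hat M_t=(y,y)$ with $K\le y\le\Gamma$, and
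\[
\hat h_t\le C\Omega(\Gamma+\epsilon_T)\le C\Omega(\Gamma/K)(K+\epsilon_T).
\]
By \eqref{eq:big}, $u_t\ge\Omega^3K^2/(C\Gamma LN)\ge\Omega^3\Gamma/(CLT)$. The ramp has length at most $2\Gamma/L$, so $t_2\le3T/4$ for large $\Omega$.

The ramp raises $F_i$ by at most $\Gamma^2/L$. By Lemma~\ref{lem:basic}(b), the overshoot of its last step adds at most
\[
\Gamma u_{t_2}\le\eta\min\{\Gamma\sqrt{T/N},\ \sqrt2\,\Gamma^2/\epsilon_T\}\le3B/N\le c_0B/2,
\]
again for large $\Omega$. At $x_{t_2}$, attach the plateau of Step 2 with $\nu=(c_0/48)^2$. It adds at most $c_0B/2+\Gamma^2/L$. Thus $\sup F_i\le C\Omega^6\kappa^2\Delta\le\Delta/2$ for small $\kappa$. The problem is admissible and $\A_T\ge\nu\Gamma/2$, which proves the claim.

\step{Step 7: Deriving the rate.}
By the claim and \eqref{eq:trap}, $\A_T^*\gtrsim\min\{\sqrt{L\Delta},X\}$, where
\[
X^2:=\max\Big\{\frac{rs^2}N,\ K^2\Big(1+\frac s{K+\epsilon_T}\Big)\Big\}.
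\]
If $K\ge\epsilon_T$, then $X^6\ge(rs^2/N)(sK/2)^2\gtrsim rs^4L\Delta/T$. Otherwise,
\[
X^4\ge\frac{rs^2}N\,K^2\Big(1+\frac s{2\epsilon_T}\Big)\gtrsim\frac{rs^2L\Delta}T\Big(1+\frac s{\epsilon_T}\Big).
\]
Either case gives \eqref{eq:lb}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nuc}}\label{app:nuc}
\begin{proof}
Write $k_t:=\nN{M_t}$ and $\gamma_t:=\eta/h_t$. Then $u_t=\gamma_tk_t$ and $\mu_2\gamma_t\le\gamma_{t-1}$. Put
\[
\delta:=\max\{\epsilon,8L\eta\},\qquad\bar h_t:=\max\{h_t,\delta\},\qquad S_t:=u_t^2\bar h_t/\eta.
\]
Since $h_t\ge\epsilon$,
\begin{equation}\label{eq:S}
u_tk_t\le S_t\le u_tk_t+8Lu_t^2\mathbf 1\{h_t<8L\eta\}.
\end{equation}

\step{Step 1: A lagged momentum.}
Take any $\lambda$ and $Y_t$ as in Lemma~\ref{lem:noise}. Set $\beta_0:=\theta$ and $\beta_t:=\theta/\lambda_t$ for $t\ge1$. This sequence is nondecreasing and lies in $[\theta,1]$. Define
\[
P_t:=M_t-\theta Y_t-\beta_tg_t,\qquad p_t:=\nN{P_t},\qquad e_t:=\lambda_t\nN{Y_t},
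\]
so that
\begin{equation}\label{eq:g}
g_t=(M_t-P_t)/\beta_t-\lambda_tY_t.
\end{equation}
The noise cancels in the recursion for $P_t$. Indeed, $P_1=-(\beta_1-\beta_0)g_1$ and
\[
P_{t+1}=(1-\lambda_t)P_t+(\lambda_t-\theta)M_t+(\beta_t-\theta)(g_t-g_{t+1})-(\beta_{t+1}-\beta_t)g_{t+1}.
\]
Taking norms, with $q_0:=0$, we get
\begin{equation}\label{eq:pq}
\begin{gathered}
p_t\le q_{t-1}+(\beta_t-\beta_{t-1})\nN{g_t},\\
q_t:=(1-\lambda_t)p_t+\lambda_tx_t,\qquad x_t:=(1-\beta_t)k_t+(\beta_t-\theta)Lu_t/\lambda_t.
\end{gathered}
\end{equation}
By convexity,
\begin{equation}\label{eq:cvx}
q_t^2-p_t^2\le\lambda_t(x_t^2-p_t^2).
\end{equation}

\step{Step 2: An energy inequality.}
Choose $\lambda(z):=\min\{1,\theta+4L\eta/z\}$. At each $t$, either $\lambda_t=1$ and $\beta_t=\beta_{t-1}=\theta$, or $L\gamma_t\le\lambda_t/2$. In both cases $x_t\le(1-\beta_t/2)k_t$, so $x_t^2\le(1-\frac34\beta_t)k_t^2$. Define
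\[
V_t:=\L(\Theta_t)-\inf\L+\frac{\gamma_tq_t^2}{2\theta},\qquad V_t^-:=\L(\Theta_{t-1})-\inf\L+\frac{\mu_2\gamma_tp_t^2}{2\theta}.
\]
By \eqref{eq:smooth}, $\nN{g_t}^2\le2LV_{t-1}$. Whenever $\beta_t>\beta_{t-1}$, we have $L\gamma_t/\theta\le1/(2\beta_t)$. Hence \eqref{eq:pq} and the triangle inequality in $\mathbb R^2$ give
\[
\sqrt{V_t^-}\le(1+\zeta_t)\sqrt{V_{t-1}},\qquad\zeta_t:=\frac{\beta_t-\beta_{t-1}}{\sqrt{2\beta_t}}\le\sqrt2\big(\sqrt{\beta_t}-\sqrt{\beta_{t-1}}\big).
\]
In particular, $\prod_t(1+\zeta_t)^2\le e^{2\sqrt2}<17$.

By \eqref{eq:g}, $\langle O_t,g_t\rangle\ge(k_t-p_t)/\beta_t-e_t$. Together with \eqref{eq:smooth} and \eqref{eq:cvx}, this yields
\begin{align*}
V_t-V_t^--u_te_t-\tfrac L2u_t^2
&\le-\frac{\gamma_tk_t(k_t-p_t)}{\beta_t}+\frac{\gamma_t(x_t^2-p_t^2)}{2\beta_t}+\frac{\gamma_tp_t^2}{2\theta T}\\
&\le-\frac{\gamma_t(k_t-p_t)^2}{2\beta_t}-\frac38\gamma_tk_t^2+\frac{\gamma_t}8\big(k_t^2+(k_t-p_t)^2\big)\\
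&\le-\tfrac14u_tk_t,
\end{align*}
where we used $\theta T\ge8$. Now apply \eqref{eq:S}, $\frac L2u_t^2\le S_t/16$ and $u_te_t\le S_t/16+4\eta e_t^2/\bar h_t$:
\[
V_t+\frac{S_t}8\le(1+\zeta_t)^2V_{t-1}+\frac{4\eta e_t^2}{\bar h_t}+2Lu_t^2\mathbf 1\{h_t<8L\eta\}.
\]
Iterating from $V_0\le\Delta$, we obtain on every sample path
\begin{equation}\label{eq:W}
\frac{\max_t\nN{g_t}^2}L+\sum S_t\lesssim W:=\Delta+\eta\sum\frac{e_t^2}{\bar h_t}+L\sum_{t:h_t<8L\eta}u_t^2.
\end{equation}

\step{Step 3: Bounding $\E W$.}
Let $z_j:=2^j\delta$, and assign each $t$ to the least $j\ge0$ with $H_t\le z_j$. Then $\bar h_t\ge z_j/4$ and $\lambda_t\le2\lambda(z_j)$. For $j\ge1$ this follows from $H_t>z_j/2$. For $j=0$, either $H_t=\delta=\epsilon$, or $\delta=8L\eta$ and $\lambda(\delta)\ge1/2$. By \eqref{eq:level},
\begin{align*}
\E\sum\frac{e_t^2}{\bar h_t}&\le16r\sum_{j\ge0}\frac{\lambda(z_j)T\min\{z_j,s\}^2+s^2}{z_j}\\
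&\lesssim r\Big(\theta Ts+L\eta T\ln\Big(e+\frac s\delta\Big)+\frac{s^2}\delta\Big).
\end{align*}
Since $u_t^2\le r\eta^2\nF{M_t}^2/h_t^2$, Lemma~\ref{lem:log} bounds the last term of $W$ by a constant times $rL\eta^2T\ln(e+L\eta/\epsilon)$. Hence $\E W\lesssim\eta TQ$.

\step{Step 4: From the momentum to the gradient.}
Keep the random variable $W$, and apply Step 1 again with
\[
\lambda(z):=\max\big\{\theta,\sqrt{\theta L\eta/\max\{z,\delta\}}\big\}.
\]
From here on, $\lambda_t,\beta_t,p_t,q_t,x_t,e_t$ refer to this choice. Cauchy--Schwarz in \eqref{eq:pq}, and \eqref{eq:cvx}, give
\[
\frac{p_t^2}{\beta_t}\le\frac{q_{t-1}^2}{\beta_{t-1}}+(\beta_t-\beta_{t-1})\nN{g_t}^2,\qquad\frac{q_t^2}{\beta_t}\le\frac{p_t^2}{\beta_t}+\theta\,\frac{x_t^2-p_t^2}{\beta_t^2}.
\]
Summing, $\sum p_t^2/\beta_t^2\le\theta^{-1}\max_t\nN{g_t}^2+\sum x_t^2/\beta_t^2$. Moreover, $x_t/\beta_t\le k_t/\beta_t+Lu_t/\lambda_t$.

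Let $\bar H_t:=\max\{H_t,\delta\}\in[\bar h_t/2,2\bar h_t]$. Using $\eta k_t^2=u_tk_th_t\le2S_tH_t$, we find
\[
\frac{k_t^2}{\beta_t^2}\le k_t^2+\frac{L\eta k_t^2}{\theta\bar H_t}\le2S_t\Big(\frac{H_T}\eta+\frac L\theta\Big),\qquad\frac{L^2u_t^2}{\lambda_t^2}\le\frac{Lu_t^2\bar H_t}{\theta\eta}\le\frac{2LS_t}\theta.
\]
With \eqref{eq:g} and \eqref{eq:W}, these bounds give
\begin{equation}\label{eq:sumg}
\sum\nN{g_t}^2\lesssim\frac W\eta\Big(H_T+\frac{L\eta}\theta\Big)+\sum e_t^2.
\end{equation}
For the last sum, note that $\lambda_t\le\theta+L\eta/\bar H_t$. By \eqref{eq:level} with $z\to\infty$, and by \eqref{eq:cake},
\[
\E\sum e_t^2\lesssim r\theta Ts^2+rL\eta\Big(Ts+\frac{s^2}{\theta\delta}\Big)\lesssim TQ\Big(s+\frac{L\eta}\theta\Big).
\]

\step{Step 5: Deriving the rate.}
Let $\mathcal G$, $\Xi$ and $\bar e$ be the root mean squares over $t$ of $\nN{g_t}$, $\nF{\xi_t}$ and $e_t$. Put $w:=W/(\eta T)$. Since $H_T\le\epsilon+\Xi+\mathcal G$, \eqref{eq:sumg} is a quadratic inequality in $\mathcal G$. Solving it gives
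\[
\mathcal G\lesssim w+\sqrt{w(\epsilon+\Xi+L\eta/\theta)}+\bar e.
\]
Taking expectations, with Cauchy--Schwarz, $\E w\lesssim Q$ and $\E\Xi\le s$, proves the main bound.

In case (i), $\theta s\le\sigma/\sqrt T$, so $Q=\bigO(T^{-1/2}\ln T)$. Also $s+\epsilon+L\eta/\theta=\bigO(b^{-1/2}+T^{-1/2})$.

In case (ii), $L\eta=\theta s/\sqrt\ell$ and $s^2/(T\epsilon)\le\theta s$. Hence $Q\lesssim\sqrt{rL\Delta\ell/T}$ and $s+\epsilon+L\eta/\theta\le3s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:muon}}\label{app:muon}
\begin{proof}
Let $k:=\lceil T^{2/5}\rceil$.

\step{Step 1: Short memory.}
If $\theta>1/(4k)$, then $1/a_T<4k$. The history-dependent trap in Step 1 of Appendix~\ref{app:lower} works for any step lengths. It gives $\R_T\gtrsim k^{-1/2}\gtrsim T^{-1/5}$.

\step{Step 2: Short steps.}
Now let $\theta\le1/(4k)$. Take $\L(\Theta)=\Theta_{11}^2/2$, with independent standard Gaussian noise in the $(1,1)$ entry. Let $x_t$, $m_t$ and $\xi_t$ denote the $(1,1)$ entries of the iterate, the momentum and the noise, and let $x_0=1$. If $\eta\le T^{-3/5}$, then $x_t\ge1/2$ for $t\le T^{3/5}/2$. Hence $\R_T\gtrsim T^{-1/5}$.

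\step{Step 3: Long steps.}
Suppose $\eta>T^{-3/5}$. Condition on the first $t$ steps, and assume by symmetry that $m_t\ge0$. We have
\[
\mu_1^{-j}m_{t+j}=m_t+\theta U_j+\theta\sum_{i=1}^j\mu_1^{-i}x_{t+i-1},\qquad U_j:=\sum_{i=1}^j\mu_1^{-i}\xi_{t+i},
\]
and $1\le\mu_1^{-i}\le2$ for $i\le2k$. The event $U_k\ge6\sqrt k$ has probability at least an absolute constant. By Kolmogorov's inequality, the independent event $\max_{k\le j\le2k}|U_j-U_k|<4\sqrt k$ has probability at least $3/4$.

On both events, either $\sum_{i=1}^{2k}|x_{t+i-1}|>\sqrt k$, or $m_{t+j}>0$ for all $k\le j\le2k$. In the second case $x_{t+k-1},\dots,x_{t+2k-1}$ is an arithmetic progression with difference $-\eta$, so the same sum is at least $\eta k^2/4$. Adding over disjoint blocks of length $2k$ gives
\[
\R_T\ge\A_T\gtrsim\min\{k^{-1/2},\eta k\}\gtrsim T^{-1/5}.\qedhere
\]
\end{proof}

\end{document}
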